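# Asymptotically Tight Competitive Ratios for Scheduling Small Requests in a Community Energy Storage System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a community energy storage (CES) system whose manager must accept or deny each request on arrival, and in which simultaneous charging and discharging cancel. Requests are small, each schedule reserves capacity over one interval that includes its charging and discharging slots, and valuations obey known bounds with ratio $\theta$. Tucker and Alizadeh stated a competitive ratio of $2\ln(6\theta)$ for this problem. We prove that the best possible ratio is $(1+o(1))\,\kappa\ln\theta$ as $\theta\to\infty$. Here $\kappa=(\hat E+\hat P)/(2\hat P)$, where $\hat E$ is the energy capacity and $\hat P\le\hat E$ is the smaller power limit, in energy per slot. For large $\theta$, this improves their bound when $\kappa<2$ and disproves it when $\kappa>2$.

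We then measure how much the offline manager gains by overbooking power and cancelling the excess later. If its running commitments stay within $\rho\hat P$, where $1\le\rho\le\kappa$, a new posted price mechanism with rebates for cancellation is $O(\sqrt{\rho\kappa}\,\log(\kappa\theta))$-competitive on every horizon. This order is optimal, even among randomized algorithms, when the two power limits are equal, advance booking is allowed, and $\theta\ge120\kappa^2$.

## I. Introduction

A shared battery lets the members of an energy community store surplus solar generation and avoid expensive hours without buying batteries of their own. Sharing also saves power capacity. When one member charges while another discharges, only the difference passes through the battery.

The manager of a *community energy storage* (CES) system learns of these opportunities one request at a time. A request that does not fit now might have fit alongside one that arrives later. The manager cannot count on that later request, but a clairvoyant manager can.

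Tucker and Alizadeh [1] formulated this online problem and proposed a posted price mechanism for it. Their Theorem 1 states that the mechanism is $2\ln(6\theta)$-competitive for small requests, where $\theta$ is the largest ratio between the upper and lower valuation bounds of a resource. That expression does not depend on the battery. We show that the optimal ratio does, and we determine the dependence.

### A. Main Contributions

All results concern small requests with known valuation bounds, in the model of Section II. The parameter $\kappa$ is about half the number of slots needed to fill or empty the battery.

- *Optimal Leading Constant:* The best competitive ratio lies between $\kappa(1+\ln(\theta/6))-2$ and $\kappa(\ln\theta+\ln\ln\theta+2)$. At $\kappa=1$, the upper bound improves on [1] for every $\theta$ and halves the leading constant. For $\kappa>2$ and large $\theta$, no algorithm attains the ratio stated in [1].
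- *Provable Benefit from Cancellation:* Against an offline manager who overbooks power by a factor of at most $\rho$, a mechanism with rebates has ratio $O(\sqrt{\rho\kappa}\log(\kappa\theta))$. It respects all CES limits, never runs a deficit, and needs no valuation bounds for power.
- *Matching Lower Bound:* With equal power limits, advance booking and $\theta\ge120\kappa^2$, the optimal ratio against that manager is $\Theta(\sqrt{\rho\kappa}\log\theta)$ for every $\rho\in[1,\kappa]$. This range runs from no overbooking to the unrestricted offline optimum.

Section II sets up the model, Section III gives the mechanisms and theorems, and Section IV evaluates the bounds on the batteries of [1]. The supporting lemmas are proved in the Appendix.

### B. Related Works

When consumption is nonnegative, exponential prices give logarithmic ratios [2], [3]. The optimal ratio for one knapsack with small items is one plus the logarithm of the range of value densities [4]. Our first lower bound reuses the increasing-value distribution behind that result. Order-optimal ratios for items that occupy time intervals appear in [5], [6]. Tröbst and Udwani [7] obtain leading constant 1 for fractional hypergraph matching by lowering the initial price by a logarithmic factor. Our Algorithm 1 applies these known techniques. The new content of Theorem 1 is the factor $\kappa$ and the proof that it is necessary.

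Two recent papers on signed consumption are closest to our second mechanism. Bienkowski et al. [8] obtain a tight logarithmic ratio for a single signed resource with unit profits, against an optimum that stays feasible at every step. Azar et al. [9] obtain a logarithmic ratio for trading many goods. Each of their bundles is either wholly bought or wholly sold, disposal is free, and the benchmark pays inflated purchase prices. We borrow from [9] the use of a gap between buying and selling prices and the idea of bounding the benchmark by price movements. Neither result covers CES schedules, which have both signs within one request and allow no disposal.

Our scaling of prices by their running maximum is inspired by pathwise martingale inequalities [10]. Our second lower bound uses the classical fact that a bounded martingale can have variation of order $\sqrt n$ over $n$ steps [11].

## II. System Model

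### A. CES Manager's Objective

Time is divided into slots $t=1,\dots,T$. Requests $n=1,\dots,N$ arrive in sequence, and $N$ is unknown. Request $n$ offers a finite set $\mathcal S_n$ of schedules, of which the manager irrevocably selects at most one. The objective is welfare, the total value of the selected schedules. As in [1, Sec. IV-A], a request may be submitted before its charging begins.

### B. Charging and Discharging Schedules

Schedule $s$ has a value $v_s>0$, a power profile $c_s(t)$ that is positive when charging, and a capacity profile $e_s(t)\ge0$. Power is measured in energy per slot. We assume that

$$|c_s(t)|\le e_s(t),\qquad\text{and the support of }e_s\text{ is a nonempty interval.}\tag{1}$$

The upper bounds need no other structure. The lower bounds use only lossless schedules that first charge and then discharge the same amount. For these, $e_s(t)$ is the larger of the energy stored at the start and at the end of slot $t$. This agrees with [1, Sec. II-B], where the power profile $(5,0,-5,0)$ has capacity profile $(5,5,5,0)$.

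Write $a_{se}=e_s$, $a_{sc}=\max\{c_s,0\}$ and $a_{sd}=\max\{-c_s,0\}$. For each resource $r\in\{e,c,d\}$, the manager knows $L_r,U_r>0$ such that

$$3L_r\sum_t a_{sr}(t)\le v_s,\qquad v_s\le U_r\,a_{sr}(t)\ \text{ whenever }a_{sr}(t)>0.\tag{2}$$

For $r=e$ these are the bounds defined in [1]. That paper leaves the power bounds implicit, and we use the same formulas for them. Put $\theta_e=U_e/L_e$ and $\theta=\max_rU_r/L_r$.

Summing the second inequality in (2) over the support of $e_s$ shows that a schedule spans at most $\theta_e/3$ slots. We therefore assume $\theta_e\ge6$.

### C. CES Constraints

An allocation is *feasible* if its schedules satisfy

$$\sum_s e_s(t)\le\hat E,\qquad-\hat P_d\le\sum_s c_s(t)\le\hat P_c\qquad\text{for all }t.\tag{3}$$

By (1), a power limit above $\hat E$ never binds, so we take $\hat P_c,\hat P_d\le\hat E$. We choose units in which $\hat P=\min\{\hat P_c,\hat P_d\}=1$. Then

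$$\hat E=2\kappa-1,\qquad 1\le\kappa\le\hat E.$$

Requests are *$\delta$-small* if $|c_s(t)|\le\delta$ and $e_s(t)\le\delta\hat E$ for all $s$ and $t$.

### D. Charging and Discharging Cancellation

The energy capacity limits how much cancellation is possible. Let $G_c$ and $G_d$ be the gross charging and gross discharging of a feasible allocation in one slot. By (1) and (3), $G_c+G_d\le\hat E$ and $-\hat P_d\le G_c-G_d\le\hat P_c$. Hence

$$G_c\le\frac{\hat E+\hat P_c}{2}\le\kappa\hat P_c,\qquad G_d\le\frac{\hat E+\hat P_d}{2}\le\kappa\hat P_d.\tag{4}$$

### E. Offline and Online Problem

Let $\mathrm{OPT}$ be the largest welfare of a feasible allocation. This is the benchmark of [1]. It imposes (3) only on the final allocation, whereas an online manager must satisfy (3) after every request, since the sequence may end there.

For $1\le\rho\le\kappa$, let $\mathrm{OPT}_\rho$ be the largest welfare of a feasible allocation whose power profiles $c_n^*$ also satisfy

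$$\Big|\sum_{m\le n}c_m^*(t)\Big|\le\rho\qquad\text{for all }n,t.\tag{5}$$

Denied requests have zero profiles. When $\hat P_c=\hat P_d$, the value $\mathrm{OPT}_1$ belongs to a clairvoyant manager who never overbooks, and (4) gives $\mathrm{OPT}_\kappa=\mathrm{OPT}$.

An algorithm with welfare $\mathrm{ALG}$ is *$\alpha$-competitive* against a benchmark if the benchmark is at most $\alpha\,\mathbb E[\mathrm{ALG}]$ for every horizon and every admissible sequence. The sequence is fixed before the algorithm's random choices.

### F. Insight on Scheduling Decisions

A posted price mechanism quotes request $n$ a price $\tilde p_n(s)$ for each schedule. The user takes a schedule maximizing $v_s-\tilde p_n(s)$ if this maximum is positive, and otherwise leaves. Let $u_n\ge0$ be the user's utility and $b_n$ the payment. Then

$$\mathrm{ALG}=\sum_n(u_n+b_n),\qquad v_s\le u_n+\tilde p_n(s)\quad\text{for all }s\in\mathcal S_n.\tag{6}$$

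The weak duality step in [1, Lemma 3] needs the inequality in (6) to remain true at the *final* prices. With signed profiles, later acceptances can make a schedule cheaper, so this step fails. Our first mechanism keeps prices monotone. Our second lets them fall and charges a fee that pays for their movement.

## III. Online CES Scheduling Mechanisms

### A. Scheduling via Gross Prices

Let $(C_e,C_c,C_d)=(\hat E,\hat P_c,\hat P_d)$. For $0<\delta<1$, define

$$\Lambda=\ln\theta,\qquad\gamma=\ln(1+\theta\Lambda),\qquad\eta=\frac{\exp(\gamma\delta/(1-\delta))-1}{\delta}.$$

**Algorithm 1: GrossPricing**

1. Set $q_r(t)=0$ for all $r$ and $t$.
2. Quote each arriving request the prices $\tilde p(s)=\sum_{r,t}q_r(t)\,a_{sr}(t)$.
3. If the user takes $s$, increase each $q_r(t)$ by $\eta\,\dfrac{a_{sr}(t)}{C_r}\Big(q_r(t)+\dfrac{L_r}{\Lambda}\Big)$.

**Theorem 1.** *Consider $\delta$-small requests satisfying (1) and (2).*

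*(a) For $\delta<1$, Algorithm 1 is feasible and $\kappa\eta(1+1/\Lambda)$-competitive against $\mathrm{OPT}$. If $\delta$ is sufficiently small in terms of $\theta$, this ratio is at most*

$$\kappa\,(\ln\theta+\ln\ln\theta+2).$$

*(b) For every battery, every $\theta\ge6$ and every $\delta>0$, there are valuation bounds with ratio $\theta$ for which every randomized online algorithm has competitive ratio against $\mathrm{OPT}$ at least*

$$\kappa\,\big(1+\ln(\theta/6)\big)-2.$$

*Proof.* The first statement of (a) follows from Lemma 1, Lemma 2 with $h=\kappa$, and (4). As $\delta\to0$ we have $\eta\to\gamma$. Since $\theta\ge6$, we have $\gamma\le\Lambda+\ln\Lambda+0.1$, and hence $\gamma/\Lambda\le1.5$. Thus $\gamma(1+1/\Lambda)<\Lambda+\ln\Lambda+2$. Part (b) follows from Lemma 3 by letting $T\to\infty$ and then $m\to\infty$. $\square$

The optimal ratio for small requests is therefore $(1+o(1))\kappa\ln\theta$, uniformly in $\kappa$. Part (a) also drops two assumptions of [1]: that $U_c/L_c=U_d/L_d$, and that the initial dual value is at most $\mathrm{OPT}/2$.

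### B. Scheduling with Rebates for Cancellation

Our second mechanism keeps three numbers for each slot: a capacity price $q(t)$, a signed power price $p(t)$, and a scale $M(t)$ that records how large $|p(t)|$ has been. Given $\rho\in[1,\kappa]$, set

$$\varepsilon=\sqrt{\rho/\kappa},\qquad\beta=6\log_2(\kappa\theta_e),\qquad\ell=L_e/2.$$

**Algorithm 2: RebatePricing**

1. Set $q(t)=M(t)=\ell$ and $p(t)=0$ for all $t$.
2. Quote each arriving request the prices
$$\tilde p(s)=\sum_t\big[q(t)e_s(t)+p(t)c_s(t)+\varepsilon M(t)|c_s(t)|\big].$$
3. If the user takes $s$, update each slot in this order:
$$q\leftarrow q\,(1+\beta e_s/\hat E),\qquad p\leftarrow p+\beta Mc_s,\qquad M\leftarrow\max\{M,|p|\}.$$

When $p(t)>\varepsilon M(t)$, discharging in slot $t$ earns a rebate. The price rises exponentially while it sets new records, but it falls linearly. The manager therefore keeps revenue proportional to $M(t)-\ell$ even after the price returns to zero.

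In the analysis, price movement costs a factor of order $\beta\rho/\varepsilon$, and the fee $\varepsilon M(t)$ costs a factor of order $\beta\varepsilon\kappa$. Our choice of $\varepsilon$ balances the two.

**Theorem 2.** *Let $1\le\rho\le\kappa$. Suppose that requests are $(\varepsilon/\beta)$-small, satisfy (1), and satisfy (2) for $r=e$. Then Algorithm 2 is feasible, its cumulative revenue is never negative, and it satisfies both*

$$\mathrm{OPT}_\rho\le36\sqrt{\rho\kappa}\,\log_2(\kappa\theta_e)\,\mathrm{ALG}\qquad\text{and}\qquad\mathrm{OPT}\le96\,\kappa\log_2(\kappa\theta_e)\,\mathrm{ALG}.$$

*Proof.* Lemma 4 gives the revenue statement, Lemma 5 gives feasibility, and Lemma 6 gives the welfare bounds. $\square$

**Theorem 3.** *Let $\hat P_c=\hat P_d$, $1\le\rho\le\kappa$, $\theta\ge120\kappa^2$ and $\delta>0$, and allow advance booking. There are valuation bounds with ratio $\theta$ for which every randomized online algorithm for $\delta$-small requests has competitive ratio against $\mathrm{OPT}_\rho$ at least*

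$$\frac{\sqrt{\rho\kappa}\,\ln\theta}{270}.$$

*Proof.* With $k$ and $J$ as in Definition 1, Lemmas 7 and 8 give a ratio of at least $\rho k(J+2)/16$. We have $k\ge\frac12\sqrt{\kappa/\rho}$. Since $\kappa^{3/2}\le(\theta/120)^{3/4}$, we also have

$$J+2\ge1+\tfrac14\log_8(\theta/120)\ge\tfrac14\log_8\theta.$$

The claim follows from $128\ln8<270$. $\square$

Under these hypotheses $\log(\kappa\theta_e)=O(\log\theta)$, so Theorems 2 and 3 match up to an absolute constant. In this regime, Algorithm 2 with $\rho=1$ is order-optimal against $\mathrm{OPT}_1$ and $\mathrm{OPT}$ simultaneously.

## IV. Numerical Examples

The numbers in this section are direct calculations. No simulation is involved.

### A. Intuitive Example

Take the 2500 kWh, 500 kW battery of [1] and one day of five-minute slots. In our units, $\hat E=60$, $\hat P_c=\hat P_d=1$ and $T=288$. In each slot $j<T$, small requests of total size 30 ask to charge immediately and discharge in slot $j+1$. Each is worth 1 per unit of energy.

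When these requests arrive, no charging has been booked for slot $j+1$. An online manager can therefore accept at most one unit of them, and $\mathrm{ALG}\le287$. The offline manager accepts $\min\{30,j,T-j\}$ units in slot $j$. This is feasible and has welfare $7740$, so the ratio exceeds $26.9$.

Here $L_e=1/6$, $L_c=L_d=1/3$ and every $U_r=1$. The ratio stated in [1] is thus $2\ln36<7.2$. Both extra assumptions of [1] hold, since $U_c/L_c=U_d/L_d$ and the initial dual value is $512$. Defining the power bounds through $|c_s|$ would give the same $\theta$.

### B. The Case Study Batteries

The table evaluates Theorem 1 at $\theta=10^4$ for two batteries from [1].

| Battery and slot length | $\kappa$ | Stated in [1] | Lower bound | Algorithm 1 |
|---|---|---|---|---|
| 5 kWh, 5 kW, one hour | 1 | 22.0 | 6.4 | 13.5 |
| 2500 kWh, 500 kW, one hour | 3 | 22.0 | 23.2 | 40.3 |
| 2500 kWh, 500 kW, five minutes | 30.5 | 22.0 | 254.7 | 409.7 |

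The California study of [1] has additional structure. Its power limits are equal, and each user charges only in the slot of submission. All discharging in a slot is then booked before any charging in it. An allocation that never overbooks therefore has $G_d\le1$ and $G_c\le2$. For sufficiently small requests, Lemma 2 with $h=2$ shows that Algorithm 1 satisfies

$$\mathrm{OPT}_1\le2(\ln\theta+\ln\ln\theta+2)\,\mathrm{ALG}.$$

A ratio independent of the battery is thus available when both the schedules and the benchmark are restricted. Section IV-A and Theorem 3 show that neither restriction suffices alone.

## V. Conclusion

For small requests, cancellation makes the optimal competitive ratio of CES scheduling $(1+o(1))\kappa\ln\theta$. Limiting the benchmark's overbooking to a factor $\rho$ changes this to $\Theta(\sqrt{\rho\kappa}\log\theta)$ under the hypotheses of Theorem 3. Deterministic posted prices attain both rates. We leave open the lower-order terms in Theorem 1, the best constants in Theorems 2 and 3, and the optimal ratio against $\mathrm{OPT}_\rho$ for unequal power limits or $\theta<120\kappa^2$.

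## Appendix

For the two mechanisms, a superscript $n$ denotes the state after request $n$. The profiles selected by the mechanism are $c_n,e_n$, and those of a comparison allocation are $c_n^*,e_n^*$. We omit the argument $t$ when it is clear.

### A. Lemmas for Theorem 1

**Lemma 1.** *Algorithm 1 uses at most $C_r$ of each resource $r$ in each slot. In particular, it is feasible.*

*Proof.* An acceptance multiplies $q_r(t)+L_r/\Lambda$ by $1+\eta x$, where $x=a_{sr}(t)/C_r\le\delta$. By concavity of the logarithm,

$$1+\eta x\ge(1+\eta\delta)^{x/\delta}=\exp\big(\gamma x/(1-\delta)\big).$$

Once the usage reaches $(1-\delta)C_r$, we therefore have

$$q_r(t)\ge(L_r/\Lambda)(\exp\gamma-1)=\theta L_r\ge U_r.$$

All prices are nonnegative, so by (2) no schedule using this resource in this slot has positive utility. Each acceptance adds at most $\delta C_r$, and the claim follows. $\square$

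**Lemma 2.** *Let $h\ge1$. If an allocation of welfare $V$ uses at most $hC_r$ of each resource $r$ in each slot, then Algorithm 1 satisfies $V\le h\eta(1+1/\Lambda)\,\mathrm{ALG}$.*

*Proof.* Prices never decrease, so (6) gives

$$V\le\sum_nu_n+h\sum_{r,t}C_r\,q_r^N(t).$$

Accepting schedule $s$ for request $n$ increases $\sum_{r,t}C_rq_r(t)$ by

$$\eta\Big(b_n+\frac1\Lambda\sum_rL_r\sum_ta_{sr}(t)\Big)\le\eta\Big(b_n+\frac{v_s}{\Lambda}\Big),$$

where we used (2). Sum over the accepted requests and use $h\eta\ge1$ and (6). $\square$

**Lemma 3.** *Let $\bar w=\theta/6$, let $m\ge1$ be an integer, and put $R_m=1+m(1-\bar w^{-1/m})$. There is a random sequence of $\delta$-small requests with valuation ratio $\theta$ on which every online algorithm has $\mathbb E[\mathrm{ALG}]\le T$, while*

$$\liminf_{T\to\infty}\mathbb E[\mathrm{OPT}]/T\ge\kappa R_m-2.$$

*Moreover, $R_m\to1+\ln\bar w$ as $m\to\infty$.*

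*Proof.* A request of *type* $j$ and size $a$ has one schedule, which charges $a$ in slot $j$ and discharges $a$ in slot $j+1$. It reserves capacity $a$ in both slots.

Put $w_i=\bar w^{i/m}$ for $0\le i\le m$. Draw independent $K_1,\dots,K_{T-1}\in\{0,\dots,m\}$ with $\Pr(K_j\ge i)=1/w_i$, and set $W_j=w_{K_j}$. Then

$$\mathbb E[W_j]=1+\sum_{i=1}^m\frac{w_i-w_{i-1}}{w_i}=R_m,$$

and the stated limit of $R_m$ is immediate.

For type $j$, batches $i=0,\dots,K_j$ arrive in order. Batch $i$ has total size $\kappa$ and value $w_i$ per unit. To form its requests, cut $[0,\kappa]$ at the integers and at $\kappa-1$, and refine the pieces to length at most $\delta$. Condition (2) holds with $L_e=1/6$, $L_c=L_d=1/3$ and $U_r=\bar w$.

If $\hat P_d=1$, the types arrive in increasing order, with type $j$ submitted in slot $j$. Otherwise $\hat P_c=1$, and the types are booked in advance in decreasing order.

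*Online welfare.* While type $j$ is arriving, no other accepted type uses slot $j+1$ in the first ordering, or slot $j$ in the second. The algorithm can therefore accept at most one unit of type $j$.

Condition on the earlier types and the algorithm's random choices. Let $A_i$ be the amount accepted from batch $i$ if that batch arrives. The outcome $K_j=m$ shows that $\sum_iA_i\le1$. The expected welfare from type $j$ is then $\sum_i\Pr(K_j\ge i)\,w_iA_i\le1$.

*Offline welfare.* Put $W_0=W_T=0$, and let $I$ be the set of types $j$ with $W_j>\max\{W_{j-1},W_{j+1}\}$. From the last batch of type $j$, accept the amount

$$x_j=\min\{\kappa-1+\mathbf 1_{j\in I},\ j,\ T-j\},$$

with $x_0=x_T=0$. Our cuts make this amount available exactly.

Each of the three sequences in the minimum changes by at most 1 per step. Hence the net power $x_t-x_{t-1}$ lies in $[-1,1]$. Since $I$ contains no two consecutive types, the capacity used is $x_{t-1}+x_t\le2\kappa-1=\hat E$. The allocation is feasible.

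Given $W_j$, each neighbor is at least $W_j$ with probability at most $1/W_j$. Thus $\mathbb E[W_j\mathbf 1_{j\notin I}]\le2$. For every $j$ with $\kappa\le j\le T-\kappa$, it follows that $\mathbb E[x_jW_j]\ge\kappa R_m-2$. $\square$

If the bounds in (2) must be attained, as in [1], fix $K_j=m$ for the first type to arrive. This affects both estimates by an amount independent of $T$.

### B. Lemmas for Theorem 2

In Algorithm 2, the quantities $q$ and $M$ never decrease, and $|p|\le M$. Define

$$\Phi(t)=\frac{\hat E}{\beta}\big(q(t)-\ell\big)+\frac1{2\beta}\Big(\frac{p(t)^2}{M(t)}+M(t)-\ell\Big).$$

This potential starts at zero and is always nonnegative. Also put

$$Q=\hat E\sum_t(q^N-\ell),\qquad H=\sum_t(M^N-\ell),\qquad F=\sum_{n,t}M^{n-1}|c_n|.$$

**Lemma 4.** *Accepting profiles $c,e$ in state $(q,p,M)$ changes the potential of each slot by*

$$\Delta\Phi\le Z:=qe+pc+\tfrac\varepsilon2M|c|.\tag{7}$$

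*Consequently, cumulative revenue is never negative, and*

$$\mathrm{ALG}\ge\sum_nu_n+\frac Q\beta+\frac H{2\beta}+\frac{\varepsilon F}{2}.\tag{8}$$

*Proof.* The first term of $\Phi$ increases by exactly $qe$. Let $p',M'$ be the updated values. Then

$$\frac{p'^2}{M'}+M'\le\frac{p'^2}{M}+M.$$

Indeed, this is an equality if $M'=M$. Otherwise the left side is $2|p'|$, and the arithmetic-geometric mean inequality applies. The second term of $\Phi$ thus increases by at most

$$\frac{p'^2-p^2}{2\beta M}=pc+\frac{\beta Mc^2}{2}\le pc+\frac\varepsilon2M|c|,$$

because $\beta|c|\le\varepsilon$. This proves (7).

The payment for the schedule is $\sum_t(Z+\frac\varepsilon2M|c|)$. Hence

$$\sum_nb_n\ge\sum_t\Phi^N(t)+\frac{\varepsilon F}2\ge0,$$

and the same argument applies to every prefix of the sequence. Combining this with (6) gives (8). $\square$

A high price in one slot need not deter a user, since rebates in other slots may offset it. We prove feasibility by showing that nearby requests cannot supply enough value to raise any price too far.

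**Lemma 5.** *After every request, the allocation of Algorithm 2 uses capacity at most $\hat E$ and has net power in $[-1,1]$ in every slot.*

*Proof.* We use induction on $n$. If the claim holds after request $n-1$, then after request $n$ every slot uses capacity at most $2\hat E$. Fix a slot $t_0$ and define

$$w(t)=\exp\Big(-\frac{3\varepsilon|t-t_0|}{2\theta_e}\Big),\qquad\text{so that}\qquad\sum_tw(t)\le1+\frac{4\theta_e}{3\varepsilon}\le\frac{2\theta_e}{\varepsilon}.$$

*Step 1: Bounding the prices.* Consider an accepted schedule with value $v$ and profiles $c,e$. Let $w^*$ be the largest weight on its support. The support is an interval of at most $\theta_e/3$ slots, so $0\le w^*-w(t)\le\varepsilon w^*/2$ there. Since $Z\ge-M|c|$, we get

$$(w^*-w)Z\ge-\tfrac\varepsilon2w^*M|c|.$$

The value exceeds the payment, so (7) gives

$$w^*v\ge\sum_tw^*\big(Z+\tfrac\varepsilon2M|c|\big)\ge\sum_twZ\ge\sum_tw\,\Delta\Phi.$$

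On the other hand, applying (2) in a slot of the support with weight $w^*$ gives $w^*v\le U_e\sum_tw(t)e(t)$.

Sum these two inequalities over the schedules accepted so far. Using $\Phi\ge0$ and $U_e=2\ell\theta_e$, we obtain

$$\Phi^n(t_0)\le\sum_tw(t)\Phi^n(t)\le2\hat EU_e\sum_tw(t)\le\frac{8\ell\hat E\theta_e^2}{\varepsilon}.$$

Now $\hat E\le2\kappa$ and $1/\varepsilon\le\sqrt\kappa$. In slot $t_0$, therefore,

$$\frac{\max\{q^n,M^n\}}{\ell}\le1+32\beta\kappa^{3/2}\theta_e^2\le\beta(\kappa\theta_e)^4\le2^{\beta-1}.\tag{9}$$

The second inequality uses $\theta_e\ge6$. The third is $12\log_2x\le x^2$ for $x=\kappa\theta_e\ge6$.

*Step 2: Bounding the loads.* We work in slot $t_0$ and use $1+x\ge2^x$ for $0\le x\le1$. Since $\beta e_m/\hat E\le1$,

$$\frac{q^n}{\ell}=\prod_{m\le n}\Big(1+\frac{\beta e_m}{\hat E}\Big)\ge2^{\beta\sum_{m\le n}e_m/\hat E}.$$

By (9), $\sum_{m\le n}e_m\le\hat E$. For power, the update rule gives

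$$\beta\sum_{m\le n}c_m=\sum_{m\le n}\frac{p^m-p^{m-1}}{M^{m-1}}=\frac{p^n}{M^n}+\sum_{m\le n}p^m\Big(\frac1{M^{m-1}}-\frac1{M^m}\Big).$$

A term of the last sum is nonzero only if $M^m=|p^m|>M^{m-1}$. Its absolute value is then $M^m/M^{m-1}-1$. This number lies in $[0,1]$ because $\beta|c_m|\le1$, so it is at most $\log_2(M^m/M^{m-1})$. By (9),

$$\beta\Big|\sum_{m\le n}c_m\Big|\le1+\log_2(M^n/\ell)\le\beta.$$

Since $t_0$ was arbitrary, the induction is complete. $\square$

**Lemma 6.** *Every feasible allocation has welfare $V\le16\beta\kappa\,\mathrm{ALG}$. If it also satisfies (5), then $V\le6\beta\sqrt{\rho\kappa}\,\mathrm{ALG}$.*

*Proof.* By (6),

$$V\le\sum_nu_n+\sum_{n,t}\big[q^{n-1}e_n^*+p^{n-1}c_n^*+\varepsilon M^{n-1}|c_n^*|\big].\tag{10}$$

Condition (2) gives $\ell\sum_{n,t}e_n^*\le V/6$. In each slot, $\sum_n|c_n^*|\le\sum_ne_n^*\le\hat E\le2\kappa$. Since $q$ and $M$ never decrease,

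$$\sum_{n,t}q^{n-1}e_n^*\le Q+\frac V6,\qquad\sum_{n,t}M^{n-1}|c_n^*|\le2\kappa H+\frac V6.\tag{11}$$

Substituting (11) into (10), with $|p|\le M$ and $\varepsilon\le1$, gives

$$\frac V2\le\sum_nu_n+Q+4\kappa H.$$

By (8), the right side is at most $8\beta\kappa\,\mathrm{ALG}$. This proves the first claim.

Now assume (5). In each slot, $p^0=0$ and $|p^m-p^{m-1}|=\beta M^{m-1}|c_m|$. Hence

$$\sum_np^{n-1}c_n^*=\sum_m(p^m-p^{m-1})\sum_{n>m}c_n^*\le2\rho\beta\sum_mM^{m-1}|c_m|.$$

Together with (10) and (11), this yields

$$\frac{2V}{3}\le\sum_nu_n+Q+2\varepsilon\kappa H+2\rho\beta F.$$

Comparing term by term with (8), the right side is at most

$$\max\{1,\ \beta,\ 4\beta\varepsilon\kappa,\ 4\beta\rho/\varepsilon\}\,\mathrm{ALG}=4\beta\sqrt{\rho\kappa}\,\mathrm{ALG}.\qquad\square$$

### C. Lemmas for Theorem 3

Here $\hat P_c=\hat P_d=1$. We construct requests whose values equal their costs under a random price vector $\pi\in\mathbb R^T$. This vector is a martingale, which limits the online welfare. The offline manager gains from its fluctuations.

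**Definition 1** (Random request sequence). Set

$$k=\big\lfloor\sqrt{\kappa/\rho}\big\rfloor,\qquad\lambda=\frac1{4k},\qquad G=\lceil\kappa\rceil,\qquad J=\Big\lfloor\log_8\frac{\theta}{120\kappa^{3/2}}\Big\rfloor\ge0.$$

The horizon consists of $2^{J+1}$ blocks of $2G+1$ slots. The middle slot of a block is its *hub*. Hubs are labeled positive and negative alternately, and initially all are *live*. Every request is booked in advance and has one schedule.

*Pairs.* The sequence runs through phases $j=0,1,\dots$, ending at phase $J$ at the latest. In phase $j$, the live hubs, taken in time order, form $2^{J-j}$ consecutive pairs. Each pair has a positive hub $A$, a negative hub $B$, and a position $x\in[0,1]$ that starts at $1/2$. We set

$$\pi(A)=4^jx,\qquad\pi(B)=-4^j(1-x),$$

and $\pi=0$ outside the live hubs.

*Requests.* For $0<\mu<1$, a pair has two kinds of schedule of size $a$. Both have value $4^j\lambda a$.

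- $\mathsf C(\mu)$ charges $(1-\mu)a$ at $A$ and $\mu a$ at $B$. It discharges $a$ in one of the $G$ slots just after the later hub.
- $\mathsf D(\mu)$ charges $a$ in one of the $G$ slots just before the earlier hub. It discharges $(1-\mu)a$ at $A$ and $\mu a$ at $B$.

A *batch* of either kind has total size $\rho/2$. It is spread equally over the $G$ choices of slot and split into requests of size at most $\delta$.

*Steps.* A phase repeats the following step.

1. Each pair, at position $x$, receives a batch $\mathsf C(x-\lambda)$ and a batch $\mathsf D(x+\lambda)$.
2. One fair sign $\xi$ is drawn. Odd-numbered pairs move by $2\lambda\xi$, and even-numbered pairs move by $-2\lambda\xi$.
3. A pair that moved up from $x$ receives a batch $\mathsf C(x+\lambda)$. A pair that moved down from $x$ receives a batch $\mathsf D(x-\lambda)$.

*End of a phase.* The phase ends after the step in which the positions reach $\{0,1\}$, which they do simultaneously. A pair at position 1 keeps only its positive hub live, and a pair at position 0 keeps only its negative hub. The survivors have prices $\pm4^j$.

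If $j=J$, the sequence ends. Otherwise a fair coin either ends the sequence and sets $\pi=0$, or doubles $\pi$ and starts phase $j+1$. All signs and coins are independent.

The next phase is well defined. Pairs $2i-1$ and $2i$ finish at opposite ends, so their survivors have opposite labels. The doubled prices are $\pm4^{j+1}/2$, as position $1/2$ requires.

**Lemma 7.** *The sequence satisfies (1) and (2) with valuation ratio $\theta$, and every online algorithm has $\mathbb E[\mathrm{ALG}]\le2^J$ on it.*

*Proof.* Condition (1) holds by construction. Every parameter $\mu$ that occurs lies in $[\lambda,1-\lambda]$. For a request of size $a$, each nonzero profile entry therefore has magnitude in $[\lambda a,a]$, and the value lies in $[\lambda a,4^J\lambda a]$. Thus (2) holds with $L_r=\lambda/(3T)$ and $U_r=4^J$. Their ratio is

$$24k(2G+1)8^J\le120\kappa^{3/2}8^J\le\theta,$$

and we may increase $U_r$ to make it equal to $\theta$.

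At position $x$, the inner product of $\pi$ with the power profile is $4^j(x-\mu)a$ for $\mathsf C(\mu)$ and $4^j(\mu-x)a$ for $\mathsf D(\mu)$. Let $\pi_n$ be the price vector when request $n$ arrives. By items 1 and 3 of a step, every request has value equal to the inner product of $\pi_n$ with its power profile. Hence $\mathrm{ALG}=\sum_n\langle\pi_n,c_n\rangle$.

Each coordinate of $\pi$ is a bounded martingale that never changes sign. The terminal vector $\pi_\infty$ therefore has expected $\ell_1$-norm equal to the initial norm, which is $2^J$. The accepted profile $c_n$ depends only on earlier coins and on the algorithm's independent random choices. Taking $c_n=0$ after the sequence ends, we obtain

$$\mathbb E[\mathrm{ALG}]=\sum_n\mathbb E\langle\pi_\infty,c_n\rangle=\mathbb E\Big\langle\pi_\infty,\sum_nc_n\Big\rangle\le\mathbb E\|\pi_\infty\|_1=2^J.$$

The inequality uses the power limits. Sums and expectations may be exchanged because the terms are bounded and the number of requests has finite mean. $\square$

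**Lemma 8.** *The sequence satisfies $\mathbb E[\mathrm{OPT}_\rho]\ge2^J\rho k(J+2)/16$.*

*Proof.* Suppose that the last phase is $j$ and that it has $\tau$ steps. The offline manager uses only the first $\min\{\tau,k^2\}$ steps of this phase. In each such step and for each pair, it accepts the batch from item 3 and the batch from item 1 with the same parameter $\mu$.

*Feasibility.* These two batches cancel exactly at both hubs. The running net power at a hub thus has magnitude at most $\rho/2$ and ends at zero. In any other slot, the total power booked has magnitude at most $k^2\rho/(2G)\le1/2$ at all times. Different pairs use disjoint intervals of slots, and each pair accepts total size at most $k^2\rho\le\kappa\le\hat E$. Hence (3) and (5) hold.

*Welfare.* Conditional on $j$ being the last phase, $\tau$ is the time at which a simple random walk from 0 first reaches $\pm k$. Kolmogorov's maximal inequality gives $\Pr(\tau\le i)\le i/k^2$, so

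$$\mathbb E\min\{\tau,k^2\}=\sum_{i=0}^{k^2-1}\Pr(\tau>i)\ge\frac{k^2}{2}.$$

The conditional expected welfare is therefore at least

$$2^{J-j}\cdot\frac{k^2}{2}\cdot\rho\,4^j\lambda=\frac{2^{J+j}\rho k}{8}.$$

Phase $j$ is last with probability $2^{-j-1}$ for $j<J$, and with probability $2^{-J}$ for $j=J$. Averaging over $j$ gives

$$\mathbb E[\mathrm{OPT}_\rho]\ge\frac{2^J\rho k}{8}\Big(\frac J2+1\Big).\qquad\square$$
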